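# Static Active Set Methods That Never Release a Constraint Need Θ(n^{3/2}) Checks on the Monotone Cone

Claude

*Autonomous unpublished manuscript*

***Abstract*—The FPGA solver of Richter, Geyer and Morari for Model Predictive Pulse Pattern Control (MP³C) splits the projection on the truncated monotone cone into two simpler projections. We prove limits on such splittings and on related fixed-schedule methods. Consider active set methods that check arbitrary nonnegative combinations of the constraints in a fixed order and never release a constraint. We show that Θ(n^{3/2}) checks are necessary and sufficient for exact projection on the monotone cone in dimension n, whereas Θ(n²) are needed if only the original constraints are checked. The Ω(n^{3/2}) bound also holds for the total number of lookup table regions in every exact factorization of the projection into projections on polyhedra. For MP³C instances with m rising and then n−m falling transitions clustered in one phase and a small flux error, the optimal number of parallel rounds of such a method is exactly min(m, n−m). All results concern exact solutions in exact arithmetic.**

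***Index Terms*—Embedded optimization, model predictive control, active set methods, isotonic regression, lower bounds.**

## I. Introduction

An optimization method is easiest to place on a field programmable gate array (FPGA) if its sequence of operations is fixed at design time. In Model Predictive Pulse Pattern Control (MP³C) [2], a main obstacle is that the switching instants of each phase must stay in ascending order. Enforcing one ordering constraint can violate its neighbors, and the direction in which this propagates depends on the data.

Richter, Geyer and Morari [1] isolate the ordering constraints in a projection on a truncated monotone cone. Their main theorem writes this projection as a composition of two projections. This shrinks its explicit solution from $2^{n+1}-1$ regions to $2^{n-1}$ regions and a clipping step. They also note that an earlier active set method needs only two or three iterations in simulations, without a guarantee for all problem sizes.

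We ask how far such splittings can be continued, and how short a fixed schedule of constraint checks can be.

### A. Problem Setup

Let $n\ge2$ and $p=n-1$, and let $G\in\mathbb R^{p\times n}$ be given by $(Gx)_l=x_l-x_{l+1}$. For $\underline x<\overline x$, the monotone cone, the box and the truncated monotone cone are

$$\mathbb K=\{x\mid Gx\le0\},\qquad \mathbb B=[\underline x,\overline x]^n,\qquad \overline{\mathbb K}=\mathbb K\cap\mathbb B .$$

With $\pi$ denoting Euclidean projection, [1, Theorem 1] states that

$$\pi_{\overline{\mathbb K}}=\pi_{\mathbb B}\circ\pi_{\mathbb K}. \tag{1}$$

We call an identity

$$\pi_{\overline{\mathbb K}}=\pi_{\mathbb Q_D}\circ\dots\circ\pi_{\mathbb Q_1} \tag{2}$$

with polyhedra $\mathbb Q_t\subseteq\mathbb R^n$ a *factorization*. The explicit solution of a projection on a polyhedron has one region per nonempty face. Regions that belong to proper faces are called *nontrivial*.

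The MP³C problem is the quadratic program (QP)

$$\min_{t\in\mathbb X}\ \tfrac12\|\psi+V(t-\bar t)\|^2+\tfrac q2\|t-\bar t\|^2 . \tag{3}$$

Here $q>0$, $\psi\in\mathbb R^2$ is the flux error, and $\bar t\in\mathbb X$ holds the nominal switching times. The set $\mathbb X$ is a product of three truncated monotone cones, one per phase. The columns of $V$ for phase 'a' form the matrix $v\,\Delta u_{\mathrm a}^T$, where $v=(V_{\rm dc}/3,0)$ and $\Delta u_{\mathrm a}\in\{-1,1\}^n$ lists the transition directions.

### B. Requirements on the Solution Method

An *active set schedule* starts at the unconstrained minimizer with an empty working set and meets the following requirements.

*a) Static Checks:* The method runs through a fixed sequence of rounds, each with a fixed finite list of *checks*. A check is a nonnegative combination of the inequality constraints. Its coefficients are arbitrary real numbers, and it may involve any number of constraints.

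*b) No Release:* If the current iterate violates a check, all constraints in that combination join the working set permanently. After each round, the iterate is the minimizer with the working set held at equality.

*c) Exactness:* The last iterate is the optimal solution.

We count checks and rounds. Solving the equality-constrained subproblems is free of charge.

### C. Review of Existing Solution Methods

Identity (1) extends a result of Németh and Németh [3] for the nonnegative monotone cone. Yu [4] gives general conditions for splitting a proximal map in two, and Ouyang [5] analyzes compositions of two halfspace projections.

The pool adjacent violators algorithm [6] computes $\pi_{\mathbb K}$ in linear time and is an active set method without releases [7]. The order of its comparisons depends on the data. Parallel variants merge the solutions of subintervals [8], [9]. The methods of Chandrasekaran [10] and of Németh and Németh [11] need at most $n$ iterations on these cones. Checking every constraint in every iteration gives a static schedule with $O(n^2)$ checks.

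Fixed schedules have been studied for sorting, where $O(n\log n)$ comparators suffice [12], and for shortest path relaxations [13]. We are not aware of an earlier subquadratic schedule for the monotone cone, or of a superlinear lower bound that allows arbitrary checks or arbitrary factors in (2).

### D. Contribution and Outline of the Paper

Table I lists the results. The main one is the exponent $3/2$ in its first row.

**TABLE I. Bounds for exact solutions**

| Setting | Quantity | Necessary | Sufficient |
|---|---|---|---|
| Active set schedule for $\pi_{\mathbb K}$ | checks | $\frac12(\lfloor n/2\rfloor-1)^{3/2}$ | $9n^{3/2}$ |
| Active set schedule for $\pi_{\mathbb K}$ | rounds | $\lfloor n/2\rfloor$ | $n-1$ |
| Active set schedule for the MP³C instances of Section V-B | rounds | $\min(m,n-m)$ | $\min(m,n-m)$ |
| Factorization (2) | nontrivial regions in total | $\frac12(\lfloor n/2\rfloor-1)^{3/2}$ | $n(n+3)/2$ |
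| Factorization (2) into rotated boxes | factors | $\lfloor n/2\rfloor$ | $n$ |

Section II passes to a tridiagonal dual problem. Section III proves the lower bounds, for classes of methods wider than that of Section I-B. Section IV constructs matching schedules. Section V applies the results to factorizations and to MP³C, and Section VI lists what remains open.

## II. Dual Tridiagonal Reformulation

We write $[i,j]$ for an interval of integers and $M_W$ for a principal submatrix. Vectors indexed by a subset of $[1,p]$ are extended by zeros. A *run* of a vector is a maximal interval on which it is positive.

Throughout, $M\in\mathbb R^{p\times p}$ is symmetric, positive definite and tridiagonal, with all $M_{l,l+1}<0$. It is standard [14] that $M_W^{-1}$ is then entrywise nonnegative, and entrywise positive if $W$ is an interval. We consider

$$\min_{\eta\ge0}\ \tfrac12\eta^TM\eta-b^T\eta . \tag{4}$$

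The solution $\eta^*=\eta^*(b)$ and its slack $\sigma=M\eta^*-b$ are characterized by $\eta^*\ge0$, $\sigma\ge0$ and $\sigma^T\eta^*=0$. Index $l$ is *active* if $\sigma_l=0$. The problem *restricted to* an interval $I$ has the data $M_I,b_I$.

For $M=GG^T$ and $b=Gz$ we have $\pi_{\mathbb K}(z)=z-G^T\eta^*$. The lower bounds only use inputs from the cone

$$\mathcal B_m=\{b\in\mathbb R^p\mid b_l\le0\text{ for all }l\ne m\},\qquad m\in[1,p],$$

for which at most one constraint is violated initially.

For a working set $W$, let $\eta^W=M_W^{-1}b_W$. We call $W$ *solid* for $b$ if $\eta^W$ is positive on $W$. The following facts belong to the classical theory of complementarity problems with M-matrices [10], [15]. We include their short proofs.

**Lemma 1.**

*(i) For every $W$ we have $\eta^W\le\eta^*$. In particular, solid sets lie in $\operatorname{supp}\eta^*$.*

*(ii) A union of solid sets is solid.*

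*(iii) Let $W$ be solid for $b$, and let $\beta=b-M\eta^W$. Then $\eta^*(\beta)=\eta^*(b)-\eta^W$. If $J$ is solid for $\beta$, then $W\cup J$ is solid for $b$.*

*(iv) Every run of a vector $y$ contains an index $l$ with $(My)_l>0$.*

*Proof.* The off-diagonal entries of $M$ are nonpositive, so $M_W\eta^*_W\ge b_W$. This gives (i).

If $y$ is supported in $U$ and $(My)_U\le b_U$, then $y\le\eta^U$. For (ii), apply this to the componentwise maximum of $\eta^W$ and $\eta^{W'}$, with $U=W\cup W'$. For the second claim in (iii), apply it to $\eta^W+M_J^{-1}\beta_J$, with $U=W\cup J$. The first claim in (iii) follows from the optimality conditions, because $0\le\eta^*-\eta^W\le\eta^*$ and the slack is unchanged.

For a run $P$ of $y$ we have $y_P^T(My)_P\ge y_P^TM_Py_P>0$, which proves (iv). □

The next definition allows far more general updates than Section I-B.

**Definition 1 (Static Method).** *A static method has rounds $t=1,\dots,D$, each with a fixed finite list of checks $c\in\mathbb R^p$, $c\ge0$, $c\ne0$. It starts from $W_0=\emptyset$ and $\xi_0=0$. A check of round $t$ is violated if*

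$$c^T(b-M\xi_{t-1})>0 .$$

*The set $W_t$ is the union of $W_{t-1}$ and the supports of the violated checks. The estimate $\xi_t$ is supported in $W_t$. It may be any function of $t$, $\xi_{t-1}$, $W_t$, $b_{W_t}$ and the list of violated checks. The method is exact on a set of inputs if, for each of them, $\xi_D=\eta^*$ and all indices in $W_D$ are active.*

An active set schedule is the case $\xi_t=\eta^{W_t}$. There, $\xi_D=\eta^*$ already implies that $W_D$ is active. Coldstarted steps of the dual gradient iteration [1, (27)] are also rounds in this sense, with the unit vectors $e_1,\dots,e_p$ as checks.

**Lemma 2.** *If $l\notin W_t$, then decreasing $b_l$ leaves the first $t$ rounds unchanged. If the method is exact on $\mathcal B_m$, then $W_D=\operatorname{supp}\eta^*(b)$ for every $b\in\mathcal B_m$.*

*Proof.* The first claim follows by induction over the rounds. Checks with $c_l=0$ keep their value. Checks with $c_l>0$ were not violated, and their value decreases. The updates do not read $b_l$.

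For the second claim, $\operatorname{supp}\eta^*\subseteq W_D$ holds by definition. Suppose that $l$ enters the working set in round $t$ and that $\eta^*_l=0$. Decrease $b_l$ slightly. The earlier rounds are unchanged, and the check that added $l$ is still violated. The solution is also unchanged, but $l$ is now inactive. This contradicts exactness. □

## III. Lower Bounds for Static Methods

In this section we fix $m$ and set

$$k=\min(m,n-m)-1,$$

so that $[m-k,m+k]\subseteq[1,p]$. Both theorems below are trivial for $k=0$, so the proofs assume $k\ge1$.

### A. Number of Checks

The first bound does not depend on the checks being linear. We isolate the two properties that it uses.

**Definition 2 (Local Procedure).** *A local procedure is a finite sequence of maps $S_1,\dots,S_T$ from $\mathcal B_m$ to the subsets of $[1,p]$ such that, for every $b\in\mathcal B_m$:*

*(P1) If $l\notin S_1(b)\cup\dots\cup S_t(b)$, then decreasing $b_l$ does not change $S_1,\dots,S_t$.*

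*(P2) The union of all $S_t(b)$ contains $\operatorname{supp}\eta^*(b)$ and consists of active indices.*

*Step $t$ is said to touch the indices in $S_t(b)$. An entry is a pair $(t,S)$ in which $S$ is a nonempty value of $S_t$.*

A static method that is exact on $\mathcal B_m$ and has $N$ checks gives a local procedure with at most $N$ entries. List the checks round by round. Let $S_t$ be the support of the $t$th check if it is violated, and empty otherwise. Property (P1) follows as in Lemma 2, and (P2) follows from exactness.

For $i\le m\le j$, an input $b\in\mathcal B_m$ has *type* $[i,j]$ if $\eta^*$ is positive on $[i,j]$ and $\sigma$ is positive elsewhere. Such inputs exist: let $b$ agree with $e_m$ on $[i,j]$ and be sufficiently negative elsewhere. On these inputs, exactly the indices in $[i,j]$ are touched.

Let $L(i,j)$ be the maximum, over the inputs of type $[i,j]$, of the first step that touches $i$. Define $R(i,j)$ in the same way for the index $j$. We call $[i,j]$ *spanned* if some entry $(t,S)$ has $\min S=i$ and $\max S=j$.

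**Proposition 1 (Delay at Unspanned Intervals).** *If $i<m<j$ and $[i,j]$ is not spanned, then*

$$L(i,j)\ge L(i,j-1),\qquad R(i,j)\ge R(i+1,j), \tag{5}$$

*and at least one of these inequalities is strict.*

*Proof.* Let $J=[i,j]$ and $J'=[i+1,j]$. Take an input $b^0$ of type $J'$ that attains $R(i+1,j)$, with solution $\eta^0$ and slack $\sigma^0$. Define

$$b=b^0+(\sigma^0_i+\delta)e_i,\qquad b'=b-se_j .$$

Choose $s>0$ so small that $\eta'=\eta^0-sM_{J'}^{-1}e_j$ is positive on $J'$. For all sufficiently small $\delta>0$, the following statements hold.

- We have $b_i=M_{i,i+1}\eta^0_{i+1}+\delta<0$, so $b,b'\in\mathcal B_m$.
- The solution for $b$ is $\eta^0+\delta M_J^{-1}e_i$, so $b$ has type $J$.
- The solution for $b'$ is $\eta'$, and $b'$ has type $J'$. Indeed, the slack of $\eta'$ is zero on $J'$ and at least $\sigma^0$ outside $J$. At $i$ it equals $s|M_{i,i+1}|(M_{J'}^{-1})_{i+1,j}-\delta>0$.

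Let $t_i$ and $t_j$ be the first steps that touch $i$ and $j$ on input $b$. They differ because $J$ is not spanned. If $t_i<t_j$, then (P1) shows that $i$ is also touched on input $b'$, where it is inactive. Hence $t_j<t_i$.

By (P1), the first $t_j$ steps on $b$ and on $b^0$ agree. Therefore $t_j=R(i+1,j)$, and

$$R(i,j)\ge R(i+1,j),\qquad L(i,j)>R(i+1,j).$$

Exchanging left and right gives

$$L(i,j)\ge L(i,j-1),\qquad R(i,j)>L(i,j-1).$$

If $L(i,j-1)\le R(i+1,j)$, the first inequality in (5) is strict. Otherwise the second one is. □

Each interval thus either has an entry of its own or causes a delay. Balancing these two costs gives the main lower bound.

**Theorem 1 (Number of Checks).** *Every local procedure has at least $\frac12k^{3/2}$ entries. In particular, every static method that is exact on $\mathcal B_m$ has at least $\frac12k^{3/2}$ checks.*

*Proof.* Let $N$ be the number of entries. Let $\lambda_i$ count the entries with $\min S=i$, and let $\rho_j$ count those with $\max S=j$.

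Arrange the intervals $[i,j]$ with $m-k\le i<m<j\le m+k$ in a $k\times k$ array. Charge $[i,j]$ to row $i$ if it is spanned or if $L(i,j)>L(i,j-1)$. Charge it to column $j$ otherwise. In the latter case it is unspanned, and Proposition 1 gives $R(i,j)>R(i+1,j)$.

Fix a row $i$ and let $s_i$ be its number of spanned intervals. These intervals need distinct entries with minimum $i$ and maximum larger than $m$. Touching $i$ on an input of type $[i,m]$ needs a further entry with minimum $i$. Hence $s_i+1\le\lambda_i$.

The sequence $L(i,m),\dots,L(i,m+k)$ takes at most $\lambda_i$ values. By (5), cutting it before each spanned interval leaves $s_i+1$ nondecreasing pieces. Each piece has at most $\lambda_i-1$ strict increases. The charge of row $i$ is therefore at most

$$s_i+(s_i+1)(\lambda_i-1)\le\lambda_i^2 .$$

It is also at most $k$, and hence at most $\lambda_i\sqrt k$. In the same way, the charge of column $j$ is at most $\rho_j\sqrt k$. Summing all charges gives $k^2\le2N\sqrt k$. □

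**Remark 1.** *If every check is a single constraint, no interval in the array is spanned. Row $i$ and column $j$ are then charged at most $\lambda_i$ and $\rho_j$, and no entry is counted twice, so $N\ge k^2$. The quadratic cost of checking all constraints in every iteration is therefore optimal in order among such schedules.*

### B. Number of Rounds

We now allow arbitrarily many checks per round. We construct inputs on which the working set stays inside an interval that grows by only one index on each side per round.

Let $J=[i+1,j-1]$ contain $m$, with $i\ge1$ and $j\le p$, and let $O=[1,p]\setminus J$. A *seed* is a vector $\bar\eta$ that is positive on $J$ and zero on $O$, with $M\bar\eta\in\mathcal B_m$.

For $r\in\mathbb R^O$ with $r\ge0$, let $Er$ be the vector that equals $r$ on $O$ and satisfies $(MEr)_J=0$. Its part on $J$ is $-M_J^{-1}M_{JO}r\ge0$. The input

$$b(r)=M(\bar\eta+Er)$$

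has the solution $\bar\eta+Er$. Moreover,

$$b(r)_J=b(0)_J,\qquad b(r)_O=b(0)_O+\Sigma r, \tag{6}$$

where $\Sigma=M_O-M_{OJ}M_J^{-1}M_{JO}$. This Schur complement differs from $M_O$ only in the $2\times2$ block with indices $i,j$, and $\Sigma_{ij}<0$.

For $0<\varepsilon\le1$, let $\Lambda_\varepsilon$ consist of all $r\ge0$ with

$$r_i,r_j\le\varepsilon,\qquad r_{l-1}\le\varepsilon r_l\ \ (1<l\le i),\qquad r_{l+1}\le\varepsilon r_l\ \ (j\le l<p).$$

For small $\varepsilon$, all $b(r)$ with $r\in\Lambda_\varepsilon$ lie in $\mathcal B_m$. At $i$ and $j$ this holds because $b(0)$ is strictly negative there. At $l<i$ we have $b(r)_l\le(\varepsilon M_{ll}+M_{l,l+1})r_{l+1}\le0$, and the case $l>j$ is symmetric.

We call $J$ *sealed through round $t$* if, for some seed and all sufficiently small $\varepsilon$, we have $W_t\subseteq J$ on every input $b(r)$ with $r\in\Lambda_\varepsilon$. Rounds after round $D$ are regarded as empty.

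**Proposition 2 (Propagation).** *Let a static method be exact on $\mathcal B_m$, and let $J=[i+1,j-1]$ be sealed through round $t$. Then $D\ge t+2$. If $i>1$ and $j<p$, then $[i,j]$ is sealed through round $t+1$.*

*Proof.* In the first $t$ rounds, only checks supported in $J$ are violated. By (6) and induction, these rounds are identical for all $r\in\Lambda_\varepsilon$. In particular, $\xi_t$ does not depend on $r$.

Consider a check $c$ of round $t+1$ with $c_O\ne0$. Its value is

$$\varphi(r)=\varphi(0)+f^Tr,\qquad f=\Sigma c_O .$$

For $r\in\Lambda_\varepsilon$, Lemma 2 gives

$$\varphi(r)\le0\quad\text{if } r_l=0\text{ for some }l\in\operatorname{supp}c_O. \tag{7}$$

In particular, $\varphi(0)\le0$. If $\varphi(0)<0$, the check is never violated once $\varepsilon$ is small. Assume $\varphi(0)=0$. Up to exchanging left and right, there are three cases.

*a) The support of $c_O$ meets both sides of $J$.* Split $r$ into its left and right parts. Both lie in $\Lambda_\varepsilon$, and (7) applies to each. By linearity, $\varphi(r)\le0$.

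*b) The support of $c_O$ has largest index $l<i$.* Then $f_{l+1}<0$, and $f$ vanishes at all larger indices. For small $\varepsilon$,

$$\varphi(r)\le(f_{l+1}+\varepsilon\|f\|_1)\,r_{l+1}\le0 .$$

*c) The support of $c_O$ has largest index $i$.* Then $f_j=\Sigma_{ij}c_i<0$, and $f$ vanishes beyond $j$. Hence

$$\varphi(r)\le(f_i+\varepsilon\|f\|_1)\,r_i-|f_j|\,r_j . \tag{8}$$

If the support also contains an index below $i$, then (7) with $r=\varepsilon e_i$ gives $f_i\le0$. In that event, for small $\varepsilon$, the check is not violated whenever $r_i\le2r_j$.

The round has finitely many checks, so one $\varepsilon$ serves for all of them.

For the first claim, take $r$ supported on $\{i,j\}$, with $r_j=\varepsilon$ and $r_i>0$ sufficiently small. By case a) and (8), no check containing $i$ is violated in round $t+1$. Thus $i\notin W_{t+1}$ although $\eta_i^*>0$, and so $D\ge t+2$.

For the second claim, the three cases and their mirror images show that

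$$W_{t+1}\subseteq[i,j]\quad\text{if } r\in\Lambda_\varepsilon\text{ and }\varepsilon/2\le r_i,r_j\le\varepsilon. \tag{9}$$

Let $r^0=\frac\varepsilon2(e_i+e_j)$. Then $\bar\eta'=\bar\eta+Er^0$ is a seed for $[i,j]$. Denote the objects that belong to $[i,j]$ by primes.

For $r'\in\Lambda'_{\varepsilon'}$, the vector $w=E'r'\ge0$ satisfies $(Mw)_J=0$, so $w=Ew_O$. Consequently,

$$\bar\eta'+E'r'=\bar\eta+E(r^0+w_O).$$

Choose $\varepsilon'\le\varepsilon^2/2$ so small that $w_i,w_j\le\varepsilon/2$. Then $r^0+w_O$ satisfies the hypothesis of (9). Hence $[i,j]$ is sealed through round $t+1$. □

**Theorem 2 (Number of Rounds).** *Every static method that is exact on $\mathcal B_m$ has at least $\min(m,n-m)$ rounds.*

*Proof.* The interval $\{m\}$ is sealed through round $0$, with seed $e_m$. By Proposition 2, $[m-t,m+t]$ is sealed through round $t$ for all $t\le k-1$. Its first claim, applied with $t=k-1$, gives $D\ge k+1$. □

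## IV. Schedules Attaining the Bounds

Both bounds are attained by active set schedules, the first up to a constant factor and the second exactly. We write $W$ for the current working set and $\beta=b-M\eta^W$ for the current residual, which vanishes on $W$.

For an interval $J$ and an endpoint $l$ of $J$, define

$$c^{J,l}=M_J^{-1}e_l,\qquad y^J=M_J^{-1}\beta_J .$$

The check $c^{J,l}$ has support $J$ and value $y^J_l$. For $M=GG^T$, it compares an end coordinate of a window with the mean of that window.

We call a violated check *safe* if $y^J$ is positive on $J$. A violated check with $|J|=1$ is always safe. By Lemma 1(ii) and (iii), $W$ remains solid as long as all violated checks are safe. If $W$ is solid and $\beta\le0$, then $\eta^W=\eta^*$.

### A. Optimal Number of Rounds

*Insertion round $j$* consists of the checks $c^{[i,j],i}$ for $i=1,\dots,j$. It is a static form of one backward pass of the pool adjacent violators algorithm [6].

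**Lemma 3.** *Let $W\subseteq[1,j-1]$ be solid, with $\beta\le0$ on $[1,j-1]$. Let $y$ solve the problem for $\beta$ restricted to $[1,j]$. Then $\operatorname{supp}y$ is an interval $[i',j]$, possibly empty. The violated checks of insertion round $j$ are exactly those with $i\in[i',j]$, and they are safe. After the round, the estimate is $\eta^W+y$ and the residual is nonpositive on $[1,j]$.*

*Proof.* By Lemma 1(iv), every run of $y$ or of $y^{[i,j]}$ contains $j$. This gives the form of $\operatorname{supp}y$ and shows that violated checks are safe. By Lemma 1(i), they have $i\in[i',j]$.

Conversely, let $i\in[i',j]$, and consider the solution for $\beta$ restricted to $[i,j]$. If it vanished at $i$, it would also solve the problem on $[1,j]$, contrary to $y_i>0$. It is therefore positive on all of $[i,j]$ and equals $y^{[i,j]}$. So the check is violated.

The new working set is the support of $\eta^W+y$. By Lemma 1(iii), this vector solves the problem for $b$ restricted to $[1,j]$. □

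**Theorem 3.** *There is an active set schedule with $\min(m,n-m)$ rounds that is exact on $\mathcal B_m$. There is one with $n-1$ rounds that is exact on $\mathbb R^p$.*

*Proof.* On $\mathcal B_m$, Lemma 3 applies initially with $j=m$. The insertion rounds $m,\dots,p$ therefore solve the problem in $n-m$ rounds. The mirrored schedule takes $m$ rounds. For general inputs, use the rounds $1,\dots,p$. □

### B. Optimal Order of the Number of Checks

We merge the solutions of two halves, as in [8]. To make the merge static, we use the square-root spacing familiar from jump search. Wide checks locate the right end of the merged block to within about $\sqrt p$ indices. A single set of sweeps then finishes the merge, wherever that end lies.

**Theorem 4.** *There is an active set schedule with at most $9p^{3/2}$ checks that is exact on $\mathbb R^p$.*

*Proof.* We use induction on $p$, starting from the empty schedule for $p=0$. Put $m=\lceil p/2\rceil$ and $h=\lceil\sqrt p\,\rceil$. The schedule performs one check per round, in three parts.

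1. *Recursion.* Run the schedules for $[1,m-1]$ and $[m+1,p]$.
2. *Columns.* For $j=m+h,m+2h,\dots\le p$, check $c^{[i,j],j}$ for $i=j,j-1,\dots,1$.
3. *Sweeps.* Repeat $h$ times: check $e_m,e_{m-1},\dots,e_1$ and then $e_{m+1},\dots,e_p$.

Parts 2 and 3 have at most $p^2/(2h)+hp\le\frac52p^{3/2}$ checks. The total is at most

$$18(p/2)^{3/2}+\tfrac52p^{3/2}<9p^{3/2}.$$

During Part 1 we have $m\notin W$, so the two halves do not interact. Afterwards $W$ is solid, by Lemma 2 applied to each half, and $\beta_l\le0$ for $l\ne m$. (The proof of Lemma 2 applies equally to methods that are exact on all inputs.) If $\beta_m\le0$, the problem is solved and no further check is violated. Assume therefore that $\beta_m>0$.

*a) Invariant.* The *core* is the maximal interval in $W$ that contains $m$. It is empty while $m\notin W$. We claim that $W$ stays solid, and that each index with $\beta_l>0$ is adjacent to the core, or equals $m$ if the core is empty.

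A safe violated check preserves this claim. Its support is an interval containing an index with $\beta_l>0$, so it becomes part of the core. The estimate changes only on the new core. The residual changes only there and at the two neighbors.

The invariant implies that if two indices have positive residual, then $\beta$ vanishes between them.

*b) All violated checks are safe.* Only the column checks with $i<j$ need an argument. Let $J'=[i+1,j]$. After the preceding check we have $y^{J'}_j\le0$, because that check either was not violated or made $\beta$ vanish on $J'$.

The vector $y=y^{[i,j]}$ satisfies

$$y_j=y_j^{J'}+|M_{i,i+1}|\,(M_{J'}^{-1})_{j,i+1}\;y_i .$$

A violation $y_j>0$ therefore forces $y_i>0$.

If $y$ were not positive on all of $[i,j]$, there would be an interval $U$ with $y_U\le0$ between two consecutive runs. By Lemma 1(iv), both runs contain an index with positive residual, so $\beta_U=0$. Then $M_Uy_U$ is nonnegative and nonzero, which gives $y_U>0$. This contradiction proves safety, and with it the invariant.

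*c) Effect of the columns.* By Lemma 1, $m$ lies in a run $Z$ of $\eta^*(b)$, and the core always lies in $Z$. We show that every column index $j\in Z$ belongs to the core after its column has been processed.

Suppose that $j$ is not in the core when its column begins. By the invariant, $\beta_l\le0$ for $l>j$. The solution for $\beta$ is $y^*=\eta^*(b)-\eta^W$, which is positive on $Z\setminus W$. Each maximal interval $U$ of $W$ inside $Z$ has a neighbor in $Z\setminus W$ and satisfies $(My^*)_U=0$. Hence $y^*_U>0$ as well, and in particular $y_j^*>0$.

Now consider the solution for $\beta$ restricted to $[1,j]$. It is positive at $j$, since otherwise it would equal $y^*$. On its run $[i,j]$ it coincides with $y^{[i,j]}$. Thus $c^{[i,j],j}$ is violated, unless an earlier check of the same column is. In either case $j$ joins the core.

After Part 2, at most $h-1$ indices of $Z$ to the right of $m$ are therefore missing from the core.

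*d) Effect of the sweeps.* The leftward half of a sweep puts $m$ into the core and extends the core until its left neighbor, if any, is no longer violated. At that moment, only the right neighbor can have a positive residual. If it does not, the problem is solved. If it does, the rightward half adds one or more of the missing indices. This can happen at most $h-1$ times, so $h$ sweeps suffice. □

Take $M=GG^T$, and take $m=\lfloor n/2\rfloor$ in Theorems 1 and 2. Together with Theorems 3 and 4, this proves the first two rows of Table I. By (1), a final clipping step turns either schedule into an exact projection on $\overline{\mathbb K}$.

## V. Application to Sequential Projections and MP³C

### A. Factorizations of the Projection

A *rotated box* is a product of closed intervals, possibly unbounded, in some orthonormal basis. Projecting on it amounts to clipping in that basis. The next result needs no assumption about releases, because exactness of a factorization already excludes them.

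**Theorem 5 (Limits of Factorization).** *In every factorization (2), the factors have at least $\frac12(\lfloor n/2\rfloor-1)^{3/2}$ nontrivial regions in total. If all factors are rotated boxes, then $D\ge\lfloor n/2\rfloor$. There are factorizations into $n$ rotated boxes and into $n(n+3)/2$ halfspaces.*

*Proof.* *a) Reduction to cones.* Every factor contains $\overline{\mathbb K}$. Suppose this holds for the first $t-1$ factors. The composition fixes $\overline{\mathbb K}$ and all factors are nonexpansive, so $\pi_{\mathbb Q_t}$ preserves distances on $\overline{\mathbb K}$. By firm nonexpansiveness, $x-\pi_{\mathbb Q_t}(x)$ is a constant $w$ on $\overline{\mathbb K}$. Then $w$ is normal to $\mathbb Q_t$ at every point of $\overline{\mathbb K}-w$. This set has interior points, so $w=0$.

Let $x^\circ$ be the center of $\mathbb B$, and let $\mathbb C_t$ be the tangent cone of $\mathbb Q_t$ at $x^\circ$. The tangent cone of $\overline{\mathbb K}$ there is $\mathbb K$, so $\mathbb K\subseteq\mathbb C_t$. All projections map a small ball around $x^\circ$ into itself. In this ball, each polyhedron coincides with its translated tangent cone. Positive homogeneity gives

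$$\pi_{\mathbb K}=\pi_{\mathbb C_D}\circ\dots\circ\pi_{\mathbb C_1}.$$

The cone $\mathbb C_t$ has no more faces than $\mathbb Q_t$.

*b) Regions.* Let $\omega_l\in\mathbb K$ be the indicator vector of the coordinates $l+1,\dots,n$, so that $G\omega_l=-e_l$. Given $b$, start from $x_0=-\sum_lb_l\omega_l$ and put $x_t=\pi_{\mathbb C_t}(x_{t-1})$.

The displacement $x_{t-1}-x_t$ lies in the polar of $\mathbb C_t$, and hence in the polar of $\mathbb K$. It therefore equals $G^Td_t$ for a unique $d_t\ge0$. Define $S_t(b)=\operatorname{supp}d_t$. Since $\sum_td_t=\eta^*$, property (P2) holds.

If $(d_t)_l=0$, the displacement is orthogonal to $\omega_l\in\mathbb C_t$. The optimality conditions for projection on a cone then give

$$\pi_{\mathbb C_t}(x_{t-1}+s\omega_l)=x_t+s\omega_l\qquad\text{for all }s\ge0 .$$

By induction, this proves (P1).

The support of $d_t$ is constant on the relative interior of each face of the polar of $\mathbb C_t$. The nonzero faces of this polar correspond to the proper faces of $\mathbb C_t$. Thus the number of entries is at most the number of nontrivial regions, and Theorem 1 applies with $m=\lfloor n/2\rfloor$.

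*c) Boxes.* If $\mathbb Q_t$ is a rotated box, then $\mathbb C_t$ is defined by inequalities $c^TGx\le0$ with $c\ge0$ and orthonormal normals $G^Tc$. The projection subtracts $(c^TGx)\,G^Tc$ for each violated inequality. With $\xi_t=d_1+\dots+d_t$, this is a round of an exact static method. Theorem 2 applies.

*d) Constructions.* Let $M=GG^T$. For $i<i'\le j$, the vector $Mc^{[i,j],i}$ vanishes on $[i',j]$. Hence the normals $G^Tc^{[i,j],i}$, $i=1,\dots,j$, are pairwise orthogonal. They are the classical Helmert contrasts, and their halfspaces intersect in a rotated box $\mathbb Q_j$.

Projection on $\mathbb Q_j$ removes the component in the span of the violated normals. In the situation of Lemma 3, this is the span of the vectors $G^Te_l$ with $l\in[i',j]$. The projection thus subtracts $G^Ty$, exactly as insertion round $j$ does. Theorem 3 and (1) give

$$\pi_{\overline{\mathbb K}}=\pi_{\mathbb B}\circ\pi_{\mathbb Q_{n-1}}\circ\dots\circ\pi_{\mathbb Q_1}.$$

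Splitting each box into its halfspaces yields $n(n-1)/2+2n=n(n+3)/2$ factors, each with one nontrivial region. □

### B. Active Set Methods for MP³C

We now turn to the QP (3) itself. Fix $q>0$, the limits defining $\mathbb X$, and the transition directions, with

$$\Delta u_{\mathrm a}=(1_m,\,-1_{n-m}).$$

Let $t^\circ\in\mathbb X$ be a point at which the $n$ switching times of phase 'a' coincide and all other constraints are strict. A schedule may depend on all these data, but not on $\bar t$ or $\psi$. We call it *locally exact* if it solves (3) for all $(\bar t,\psi)$ with $\bar t\in\mathbb X$ in some neighborhood of $(t^\circ,0)$.

**Corollary 1 (Iterations for MP³C).** *For every $q>0$, the least number of rounds of a locally exact active set schedule is $\min(m,n-m)$. The least number of checks lies between $\frac12(\min(m,n-m)-1)^{3/2}$ and $9n^{3/2}$.*

*Proof.* Let $G_{\mathrm a}t\le0$ be the ordering constraints of phase 'a'. Put $H=V^TV+qI$ and $\Gamma=(qI+VV^T)^{-1}$. Then $H^{-1}=q^{-1}(I-V^T\Gamma V)$, and the unconstrained minimizer is $t^{\rm u}=\bar t-V^T\Gamma\psi$.

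The chosen pattern gives $G_{\mathrm a}V^T=2e_mv^T$. With only the constraints $G_{\mathrm a}t\le0$, the dual of (3) is therefore (4) with

$$M=G_{\mathrm a}H^{-1}G_{\mathrm a}^T=q^{-1}\big(GG^T-4(v^T\Gamma v)\,e_me_m^T\big),$$

$$b=G_{\mathrm a}t^{\rm u}=G\bar t_{\mathrm a}-2(v^T\Gamma\psi)\,e_m .$$

This $M$ is positive definite and tridiagonal, with $M_{l,l+1}<0$. The vector $b$ lies in $\mathcal B_m$. Every sufficiently small element of $\mathcal B_m$ arises from parameters in any given neighborhood of $(t^\circ,0)$.

For a working set $W$ of these constraints, the iterate is $t=t^{\rm u}-H^{-1}G_{\mathrm a}^T\eta^W$, and $G_{\mathrm a}t=b-M\eta^W$. All such iterates tend to $t^\circ$ as $(\bar t,\psi)\to(t^\circ,0)$. In a small neighborhood, the other constraints are thus inactive at the solution, and no check involving them is violated.

The remaining checks form an active set schedule for (4). Its decisions are invariant under positive scaling of $b$, so local exactness is equivalent to exactness on $\mathcal B_m$. Theorems 1–4 complete the proof. □

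**Remark 2.** *No exact active set schedule for (3) can therefore guarantee two or three iterations for all problem sizes, however many redundant constraints it checks. The approximate method of [2] uses clipping and is not itself such a schedule. The pattern above is admissible in the problem formulation of [1], but a physical converter needs at least $\max(m,n-m)+1$ voltage levels to produce it.*

## VI. Future Work

Two gaps remain in Table I. For factorizations, the least total number of regions lies between the orders $n^{3/2}$ and $n^2$. Theorem 4 does not close this gap, because its steps are not projections on fixed convex sets. It does show that a better lower bound must use more than (P1) and (P2). For general inputs, the optimal numbers of rounds and of box factors are determined only up to a factor of about two.

The bounds count checks, rounds and regions, not clock cycles. They do not cover general arithmetic circuits or methods that release constraints. The hard inputs also contain multipliers of very different magnitudes, so the results do not rule out fast approximate solutions for the sizes $n\le5$ treated in [1]. Determining the optimal schedule for a prescribed finite accuracy is left open.
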